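# The detection boundary of the maximal nonlinear conditional correlation test with step function bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2010) tests the conditional independence of $X$ and $Y$ given $Z$ with a weighted sum of squared local estimates of the maximal nonlinear conditional correlation $\rho_1(X,Y|Z)$. In this paper, the smallest value of $E\rho_1^2$ that the test can detect uniformly is determined, for regular step function bases and nonoverlapping kernel windows. For scalar variables whose density is bounded below and has two bounded derivatives, this value is of order $n^{-24/35}$. One choice of the tuning parameters attains the rate, and no nonrandom choice of tuning parameters and critical value improves it, although a quadratic statistic reaches $n^{-24/33}$. The gap is caused by Tracy–Widom fluctuations. A corresponding lower bound is given for vectors with sufficiently smooth densities, and it is attained when $X$ is independent of $Z$. In the limiting Gaussian model, with polynomially related dimensions, the exact asymptotic power against subcritical rank one signals is found. In that model, no other way of combining the largest eigenvalues improves the boundary by a power of the dimension.

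## 1. Introduction

The question studied here is how weak a conditional dependence can be detected with sample maximal correlations. Huang [10] defined the maximal nonlinear conditional correlation $\rho_1(X,Y|Z)$ and estimated it at points $z_1,\dots,z_K$, using $p$ basis functions of $X$, $q$ basis functions of $Y$ and a kernel in $Z$. Under conditional independence, the test statistic behaves like a sum of $K$ independent largest eigenvalues of Wishart matrices. The theory in [10] lets $p$, $q$ and $K$ grow only like small powers of $\ln n$, and in its main example power is guaranteed only for alternatives that approach the null hypothesis at a logarithmic rate. Cheng and Huang [8] extended the null theory to mixing data.

More has since been learned about the testing problem itself. Shah and Peters [18] and Sutherland [19] showed that regularity assumptions cannot be avoided. Quadratic statistics attain optimal rates in the settings of Canonne et al. [6] and Neykov, Balakrishnan and Wasserman [14]; see [21] for separation in Pearson divergence. These results do not say what a test based on maximal correlations can achieve. Such a test might be expected to do well when the distance from the null hypothesis is measured by $\rho_1$ itself.

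It is shown here that the guarantee in [10] can be improved to a polynomial rate, and that this rate is slower than that of a quadratic statistic. The results concern regular step function bases and nonoverlapping windows. For scalar variables with a density that is bounded below and has two bounded derivatives, the boundary is
$$E\rho_1^2(X,Y|Z)\asymp n^{-24/35}.$$

The exponent can be explained as follows. Dependence of size $\rho_1=\varepsilon$ can be hidden inside the cells unless $p$, $q$ and $K$ are all at least of order $m=\varepsilon^{-1/2}$. When $p=q=K=m$, it moves the mean of the statistic by about $n\varepsilon^2/m$. Each of the $m$ largest eigenvalues has Tracy–Widom fluctuations of order $m^{1/3}$. Thus $n\varepsilon^2$ must be at least of order $m^{11/6}$, whereas a quadratic statistic needs only $m^{3/2}$.

The closest random matrix results concern a single matrix. Below the threshold discovered by Baik, Ben Arous and Péché [3], the largest eigenvalue has no asymptotic power, while statistics that use the whole spectrum have some [9, 11, 12, 15]. For spiked covariance matrices, Bloemendal et al. [5] bounded the displacement of the edge eigenvalues and found the bias of their eigenvectors toward a subcritical spike. When many matrices are pooled, this small displacement determines the power. Its mean is then needed with small relative error, even as the spike tends to zero, and a corresponding bound is needed for contingency tables.

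The Gaussian model is treated in Section 2 and the test itself in Section 3. Section 4 has an example with an explicit power function, Section 5 has some remarks, and Section 6 has the proofs. Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\|\cdot\|_t$ is the $L^t$ norm of a random variable, and $c$ and $C$ are positive constants that may change from line to line.

## 2. Sums of largest eigenvalues

Let $G_1,\dots,G_K$ be independent $p\times q$ matrices with i.i.d. $N(0,1)$ entries, let $M_1,\dots,M_K$ be nonrandom, and put
$$\lambda_k=\|M_k+G_k\|^2,\qquad \theta_k=\frac{\|M_k\|^2}{\sqrt{pq}},\qquad S=\frac{\sum_k(\lambda_k-\mu)}{\sqrt K\,\sigma},$$
where $\mu$ and $\sigma^2$ are the mean and variance of $\|G_1\|^2$. The following condition is assumed in this section.

**(G)** $p\to\infty$, $K\to\infty$ and $p\le q\le p^\kappa$ for a constant $\kappa$.

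Write $\lambda_+=(\sqrt p+\sqrt q)^2$ and $\varsigma=(\sqrt p+\sqrt q)(p^{-1/2}+q^{-1/2})^{1/3}$. Two known results will be used.

**Fact 1.** *Let $l_1>\dots>l_p$ be the eigenvalues of $G_1G_1^T$.*

*(i) ([17], Theorem 1.4.) The pair $(l_1-\lambda_+,\,l_2-\lambda_+)/\varsigma$ converges in distribution. The coordinates of the limit are almost surely distinct, and the first has the Tracy–Widom law of order 1.*

*(ii) ([4], Theorem 2.10.) For all $\delta,\kappa'>0$ and large $p$, with probability at least $1-p^{-\kappa'}$,*
$$|l_j-\gamma_j|\le p^\delta\varsigma j^{-1/3}\quad\text{for all } j\le p/2.$$
*Here the $\gamma_j$'s are the Marchenko–Pastur quantiles, which satisfy $\lambda_+-\gamma_j\asymp\varsigma j^{2/3}$.*

Let $\sigma_{TW}^2\approx1.608$ be the variance of the Tracy–Widom law of order 1. The first result gives the exact asymptotic power of $S$ against subcritical rank one signals.

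**Theorem 2.1.** *Suppose that (G) holds, each $M_k$ has rank at most one, and $\max_k\theta_k\le\theta^*$ for a constant $\theta^*<1$. Then, uniformly in $\theta_k\in[0,\theta^*]$,*
$$E\lambda_k-\mu=(1+o(1))\,\frac{\lambda_+}{\sqrt{pq}}\,\frac{\theta_k}{1-\theta_k}.\tag{2.1}$$
*Moreover, $S-ES$ converges in distribution to $N(0,1)$, and*
$$ES=(1+o(1))\,\frac{(p^{-1/2}+q^{-1/2})^{2/3}}{\sigma_{TW}\sqrt K}\sum_{k}\frac{\theta_k}{1-\theta_k}.\tag{2.2}$$

Thus $S$ detects a common subcritical value $\theta$ only if $\theta$ is at least of order $p^{1/3}/\sqrt K$. By Chebyshev's inequality, $\sum_k\|M_k+G_k\|_F^2$ detects it as soon as $\theta\sqrt K\to\infty$. The next result shows that the loss comes from keeping only the largest eigenvalues, whatever is done with them afterward.

**Theorem 2.2.** *Suppose that (G) holds, $K\le p^\kappa$, each $M_k$ has rank at most one, $\max_k\theta_k\to0$, and*
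$$\sum_k\theta_k^2\le p^{2/3-\delta}$$
*for some $\delta>0$. Then the total variation distance between the distributions of $(\lambda_1,\dots,\lambda_K)$ and $(\|G_1\|^2,\dots,\|G_K\|^2)$ tends to zero.*

For signals of arbitrary rank, the following lemma is enough.

**Lemma 1.** *Suppose that (G) holds, and let $V=\sum_k\|M_k\|_F^2/(p\sqrt K\sigma)$.*

*(i) If*
$$\frac{\sum_k\|M_k\|^2}{\sqrt{pqK}\,\min(p^{1/3},K^{1/2})}\to\infty,\tag{2.3}$$
*then $S-\delta_pV\to\infty$ in probability for every sequence $\delta_p\to0$.*

*(ii) If $p=q$, $\max_k\|M_k\|\le\sqrt p/16$ and $V\to0$, then $S$ converges in distribution to $N(0,1)$.*

These three results are proved in Sections 6.1–6.3.

## 3. The detection boundary of the test

### 3.1. The test and the model

Let $(X_l,Y_l,Z_l)$, $1\le l\le n$, be i.i.d. in $[0,1]^{d_x}\times[0,1]^{d_y}\times[0,1]^d$. The following versions of the test are considered.

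**(T1)** The basis functions are the indicators of partitions of $[0,1]^{d_x}$ and $[0,1]^{d_y}$ into $p$ and $q$ congruent cubes, respectively.

**(T2)** The kernel $k_0$ is a fixed bounded even probability density supported on $[-\frac12,\frac12]^d$.

**(T3)** The windows $z_k+h[-\frac12,\frac12]^d$, $1\le k\le K$, lie in $[0,1]^d$ and have disjoint interiors.

The numbers $p,q,K,h$ and the points $z_k$ are nonrandom, and may depend on $n$ in any way.

For each $k$, form the $p\times q$ table in which observation $l$ has weight $w_{kl}=k_0((z_k-Z_l)/h)$. Let $\hat\rho(z_k)$ be the maximal correlation of this table, taken to be 0 if the table has fewer than two nonempty rows or columns. With $c_*=1/\int k_0^2$, the statistic in [10] is
$$T=\sum_{k=1}^K\Lambda_k,\qquad \Lambda_k=c_*\Big(\sum_lw_{kl}\Big)\hat\rho^2(z_k).\tag{3.1}$$
Test 1N of [10] rejects at level $a$ if $T\ge K\mu+\sqrt K\sigma\,\Phi^{-1}(1-a)$. Whenever tables are discussed, $\mu$ and $\sigma$ refer to Gaussian matrices of size $(p-1)\times(q-1)$.

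Fix $H>1$ and a smoothness index $s$. Let $\mathcal P$ be the set of distributions with a density $f\ge1/H$ whose partial derivatives of order less than $\lceil s\rceil$, including $f$ itself, are bounded by $H$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $H$. For such a distribution, $\rho_1(X,Y|Z=z)$ is the norm of the integral operator with kernel
$$\frac{f(x,y|z)-f(x|z)f(y|z)}{\sqrt{f(x|z)f(y|z)}}.$$
Put $d_+=d_x+d_y+d$. The smoothness condition is

**(S)** $s\ge2+\frac54(d_+-3)$.

For scalar variables, (S) reads $s\ge 2$. Finally, define
$$D=\frac{d_+}2+\min\Big(\frac{d_x}3,\frac{d_y}3,\frac d2\Big),\qquad r_n=n^{-2s/(2s+D)}.$$
For scalar variables and $s=2$, $D=11/6$ and $r_n=n^{-24/35}$.

### 3.2. Lower and upper bounds

Let $P_0$ be the uniform distribution, under which conditional independence holds.

**Theorem 3.1.** *Suppose that (S) holds and $\varepsilon_n^2/r_n\to0$. For every sequence of tuning parameters satisfying (T1)–(T3), there are, for large $n$, distributions $P_n\in\mathcal P$ such that $E_{P_n}\rho_1^2(X,Y|Z)=\varepsilon_n^2$ and*
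$$\sup_t|P_n(T>t)-P_0(T>t)|\to0.$$
*Each $P_n$ has an infinitely differentiable density, and $(X,Z)$ and $(Y,Z)$ are uniformly distributed under it.*

Hence no choice of critical value gives nontrivial power against all alternatives below the boundary.

For the converse, let $\mathcal Q=\mathcal P$ if $s=2$. If $s>2$, let $\mathcal Q$ consist of the distributions in $\mathcal P$ under which $X$ is independent of $Z$. In both cases $\mathcal Q$ contains $P_0$ and the $P_n$'s.

**Theorem 3.2.** *Suppose that (S) holds and $\varepsilon_n^2/r_n\to\infty$. There are tuning parameters satisfying (T1)–(T3), with the uniform kernel, for which the rejection probability of test 1N*

*(i) tends to $a$, uniformly over the conditionally independent distributions in $\mathcal Q$;*

*(ii) tends to 1, uniformly over the distributions in $\mathcal Q$ with $E\rho_1^2(X,Y|Z)\ge\varepsilon_n^2$.*

The second term in $D$ is a loss due to the statistic. This follows from the next fact, which uses a standard quadratic test of the kind in [6, 14] and is included only for comparison.

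**Fact 2.** *Suppose that (S) holds and $\varepsilon_n^2\,n^{2s/(2s+d_+/2)}\to\infty$. Then there is a test whose errors of both kinds tend to zero uniformly over the two sets in Theorem 3.2.*

Two lemmas connect the tables with Section 2. In both, $(I_l,J_l,w_l)$, $1\le l\le N$, are i.i.d., and $(I_l,J_l)$ has probabilities $\pi_{ij}$ on a $p\times q$ table with $2\le p\le q$. The weight $w_l$ is independent of $(I_l,J_l)$ and is distributed as $k_0$ evaluated at a uniform point of $[-\frac12,\frac12]^d$. Let $\Lambda$ be defined from these data as in (3.1), and put
$$B=\Big(\frac{\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j}}{\sqrt{\pi_{i\cdot}\pi_{\cdot j}}}\Big)_{p\times q},\qquad \tau=\sqrt{pq/N}+N^{-1/4}.$$

**Lemma 2.** *Suppose that $c\le pq\,\pi_{ij}\le C$ and $pq\le N^{1-c}$. There is a $(p-1)\times(q-1)$ matrix $M$ with the same nonzero singular values as $\sqrt{c_*N}B$, and a coupling of the data with a standard Gaussian matrix $G$, such that for every $\delta>0$,*
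$$\big\|\Lambda-\|M+G\|^2\big\|_2\le C_\delta N^\delta\tau\,(q+\|M\|_F^2).$$

The error in Lemma 2 does not vanish with the signal, and its sum over the windows can be too large for Theorem 3.1. The next lemma gives bounds that do vanish with the signal.

**Lemma 3.** *Let $\pi_{ij}=(1+\varepsilon\alpha_i\beta_j)/(pq)$, where $|\varepsilon|\le1/4$, $|\alpha_i|,|\beta_j|\le\sqrt2$, $\sum_j\beta_j=0$, and $-\alpha$ is a rearrangement of $\alpha$. Put $\vartheta=N\varepsilon^2/\sqrt{pq}$. There is a constant $c_1>0$ such that the following hold for $\vartheta\le c_1$.*

*(i) The $\chi^2$ divergence of the distribution of $\Lambda$ from its distribution at $\varepsilon=0$ is at most $C\vartheta^2$.*

*(ii) If also $pq\le N^{1-c}$, $q\le p^\kappa$ and $p$ is large, then for every $\delta>0$,*
$$|E_\varepsilon\Lambda-E_0\Lambda|\le C_\delta\,\vartheta\,\big(\sqrt{q/p}+N^\delta\tau q\big).$$

The results of this section are proved in Sections 6.4–6.7.

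## 4. An example

Let $X$, $Y$ and $Z$ be scalar, with density
$$f(x,y,z)=1+2\varepsilon\cos(\pi x)\cos(\pi y),\qquad \varepsilon^2=t\,n^{-24/35},$$
so that $\rho_1^2(X,Y|Z)=\varepsilon^2$. Use the uniform kernel, and take $p=q=K=1/h=m$ with $m\sim n^{6/35}$. Then the power of test 1N tends to
$$\Phi\Big(\frac{2^{2/3}\,t}{\sigma_{TW}}-\Phi^{-1}(1-a)\Big).$$

To see this, condition on the numbers of observations in the windows. The matrices $M_k$ in Lemma 2 have rank one, with $\theta_k\sim t\,m^{-1/6}$, and $V$ is bounded. By (6.13) below, the standardized statistic equals $S+o_P(1)$. Theorem 2.1 then applies, with $ES\to2^{2/3}t/\sigma_{TW}$.

## 5. Concluding remarks

1. The exponent $D$ has two regimes. If $\min(d_x,d_y)<3d/2$, the test works by accumulating small shifts from subcritical tables. If $\min(d_x,d_y)>3d/2$, there are too few windows for this, and the signal in individual tables must reach the order of the phase transition.

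2. Theorem 3.1 does not cover overlapping windows (and hence not the untruncated Gaussian kernel), other bases, or tuning parameters chosen from the data. Theorem 2.2 is proved only in the Gaussian model.

3. Condition (S) comes from the error in Lemma 2 and is not claimed to be necessary. For $s>2$, the upper bound uses the independence of $X$ and $Z$ to remove a bias of order $h^2$. The lower bound holds with or without this restriction.

## 6. Proofs

An elementary inequality is used several times. If $U$ and $U'$ are independent, $Ee^{tU}\le e^{vt^2/2}$ and $Ee^{tU'}\le e^{v't^2/2}$ for all real $t$, then
$$Ee^{tUU'}\le Ee^{v't^2U^2/2}\le(1-vv't^2)^{-1/2}\qquad\text{if } vv't^2<1.\tag{6.1}$$
The second step follows by writing $e^{y^2/2}=Ee^{yg}$ with $g$ standard normal.

### 6.1. Proof of Theorem 2.1

*Null moments.* The ordered singular values of $G_1$ have a density proportional to
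$$\prod_it_i^{q-p}e^{-t_i^2/2}\prod_{i<j}(t_i-t_j)(t_i+t_j),\qquad t_1>\dots>t_p>0.\tag{6.2}$$
This is log-concave, so $\|G_1\|$ has a log-concave density by Prékopa's theorem. A tight sequence of log-concave distributions has uniformly exponential tails. Therefore all moments of $(l_1-\lambda_+)/\varsigma$ converge in Fact 1(i). In particular,
$$\mu=\lambda_++O(\varsigma),\qquad \sigma\sim\sigma_{TW}\,\varsigma\asymp\sqrt q\,p^{-1/6}.\tag{6.3}$$
By Lyapounov's theorem, $S$ is asymptotically $N(0,1)$ when all $M_k=0$.

*Reduction to one row.* Drop the index $k$, and let $\omega=\|M\|^2$. By orthogonal invariance, we may take $M=\sqrt\omega\,e_1e_1^T$. Let $W=(M+G)(M+G)^T$ and $R=W_{11}$. Then $R$ has the noncentral $\chi^2_q$ density $f_{q,\omega}$.

The other rows are rotation invariant. So the distribution of $W$ is unchanged if the first row is replaced by $\sqrt R\,e^T$ for a fixed unit vector $e$. In this representation only $R$ depends on $\omega$. Hence the likelihood ratio of $W$ is
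$$\ell(R)=\frac{f_{q,\omega}(R)}{f_{q,0}(R)}=e^{-\omega/2}\sum_{j\ge0}\frac{(\omega R/4)^j}{j!\,(q/2)_j}.$$
Also, $\lambda$ is the largest eigenvalue of $Ree^T$ plus a matrix not involving $R$, so it is a convex nondecreasing function of $R$.

Let $l=(l_1,\dots,l_p)$ be the ordered eigenvalues of $W$, so that $\lambda=l_1$. Let $x_i$ be the first coordinate of the $i$th unit eigenvector, with a random sign. Then
$$R=\sum_il_ix_i^2,\qquad \frac{\partial\lambda}{\partial R}=\frac{\lambda x_1^2}{R},$$
the latter because $\partial W/\partial R=(e_1e_1^TW+We_1e_1^T)/(2R)$. When $\omega=0$, $x$ is uniform on the sphere and independent of $l$.

Put $b(R)=f_{q+2,\omega}(R)/(Rf_{q,\omega}(R))$. The series for $\ell$ gives
$$\ell'=\tfrac12\omega b\ell,\qquad 0\le b\le1/q,\qquad 0\le(b\ell)'\le\omega\ell/q^2.\tag{6.4}$$

*Two identities.* The Poisson mixture representation of $f_{q,\omega}$ gives $\partial_\omega f_{q,\omega}=-\partial_Rf_{q+2,\omega}$. Integrating by parts in $R$, we obtain, for smooth $\psi$ with bounded derivative,
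$$\frac d{d\omega}E_\omega\psi(\lambda)=E_\omega\big[\psi'(\lambda)\,\lambda x_1^2\,b(R)\big].\tag{6.5}$$
On the sphere, the Laplacian and the gradient satisfy
$$\Delta x_1^{2j}=2j(2j-1)x_1^{2j-2}-2j(p+2j-2)x_1^{2j},\qquad \nabla x_1^{2j}\cdot\nabla R=4j\,x_1^{2j}(\lambda-R).$$
Multiply the first equation by $\ell(R)$ and integrate by parts, with $l$ fixed. This gives, for $j\ge1$,
$$E_\omega\Big[x_1^{2j}\big\{p+2j-2-\omega b(R)(\lambda-R)\big\}\Big]=(2j-1)\,E_\omega x_1^{2j-2}.\tag{6.6}$$

*Evaluation.* The likelihood ratio of $l$ is
$$L=E_x\,\ell(R)=E_{u,v}\exp\big(\sqrt\omega\,u^TGv-\omega/2\big),\tag{6.7}$$
where $x$, $u$ and $v$ are uniform unit vectors. As in the usual second moment argument (see [16]), $E_0L^2=Ee^{\omega u_1v_1}$. By (6.1), with variance parameters $1/p$ and $1/q$,
$$E_0L^2\le(1-\theta^2)^{-1/2}.\tag{6.8}$$

Consider the event
$$|\lambda-\lambda_+|+|R-q-\omega|\le\sqrt q\,p^{1/4}.$$
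It has $P_\omega$-probability at least $1-Ce^{-c\sqrt p}$. For $R$ this is a $\chi^2$ tail bound. For $\lambda$ it follows from (6.3) and Gaussian concentration at $\omega=0$, and then from (6.8) and the Cauchy–Schwarz inequality. Since $q\le p^\kappa$, the complement contributes less than any negative power of $p$ to (6.5) and (6.6).

In terms of Bessel functions, $1/b(R)=tI_\nu(t)/I_{\nu+1}(t)$, with $t=\sqrt{\omega R}$ and $\nu=q/2-1$. By Amos [1], this ratio lies between $\nu+\sqrt{\nu^2+t^2}$ and $\nu+1+\sqrt{(\nu+1)^2+t^2}$. On the above event, therefore, $b(R)=(1+o(1))/(q+\omega)$, and for fixed $j$ the expression in braces in (6.6) is
$$p-\frac{\omega(\lambda_+-q-\omega)}{q+\omega}+o(p)=(1+o(1))\frac{(\sqrt{pq}-\omega)^2}{q+\omega}\asymp p.$$
Taking $j=1$ in (6.6), and then using induction on $j$, we get
$$E_\omega x_1^2=(1+o(1))\frac{q+\omega}{(\sqrt{pq}-\omega)^2},\qquad E_\omega x_1^{2j}\le C_jp^{-j},\tag{6.9}$$
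uniformly in $\theta\le\theta^*$. Now (6.5) gives
$$\frac d{d\omega}E_\omega\lambda=(1+o(1))\frac{\lambda_+}{(\sqrt{pq}-\omega)^2}.$$
Integration yields (2.1), and (2.2) follows from (6.3).

*Normality.* Write $R=R^0+R^1$, where $R^0$ is $\chi_q^2$ and $R^1$ is an independent $\chi^2$ variable whose degrees of freedom are twice a Poisson$(\omega/2)$ variable. Let $\lambda^0$ be the value of $\lambda$ at $R^0$, which has the null distribution. By convexity, $0\le\lambda-\lambda^0\le R^1\lambda x_1^2/R$. Since $\|R^1\|_6\le C(1+\omega)$ and $\|\lambda/R\|_6\le C$, (6.9) gives
$$\|\lambda-\lambda^0\|_2\le C(1+\omega)/p\le C\sqrt{q/p}=o(\sigma).\tag{6.10}$$
Apply this coupling independently for each $k$. Then $S-ES$ differs from the null statistic by a centered variable with variance $o(1)$. The proof of Theorem 2.1 is complete.

### 6.2. Proof of Theorem 2.2

The notation of Section 6.1 is kept, and norms are taken at $\omega=0$. Write $\partial_1=\partial/\partial l_1$. The logarithmic derivative of the null density of $l$ with respect to $l_1$ is
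$$J=\frac{q-p-1}{2l_1}-\frac12+\sum_{j\ge2}\frac1{l_1-l_j}.$$
We first show that, for $1<t<2$ and $\delta'>0$,
$$\|J\|_t\le Cp^{\delta'}/\sigma.\tag{6.11}$$

*The first gap.* The function (6.2) remains log-concave when the factor $t_1-t_2$ is removed. So the gap $t_1-t_2$, divided by its median, has a density $y\varphi(y)$ with $\varphi$ log-concave.

There is a point in $[\frac12,\frac34]$ where $\varphi\le8$. If $\varphi$ takes a value $A>8$ on $(0,\frac12)$, log-concavity gives $\varphi(y)\le8(8/A)^{y-3/4}$ for $y\ge1$. Since $\int_1^\infty y\varphi(y)\,dy=\frac12$, $A$ is bounded by an absolute constant. Thus the normalized gap has bounded negative moments of every order less than 2.

By Fact 1(i), the median is at least $cp^{-1/6}$. Also $l_1-l_2\ge t_1(t_1-t_2)$, and $\sqrt q/t_1$ has bounded moments of each order. By Hölder's inequality, $y=(l_1-l_2)/\sigma$ satisfies
$$Ey^{-t}\le C_t\qquad\text{for }0<t<2.$$

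*Proof of (6.11).* By Fact 1(ii), outside an event whose probability is smaller than any negative power of $p$, we have $l_1\ge q$ and $l_1-l_j\ge c\sigma j^{2/3}$ for all $j\ge p^{\delta'}$. Then
$$\sigma^2|\partial_1J|\le Cp^{\delta'}(1+y^{-2}).$$
On the exceptional event, we use $\sigma^2|\partial_1J|\le py^{-2}+\sigma^2q/l_1^2$ and Hölder's inequality.

Let $w=\min(y,1)^{(2-t)/t}$, so that $|\partial_1w|\le w/(\sigma y)$. Integration by parts over $l_1\in(l_2,\infty)$ gives $EwJ^2=-E\,\partial_1(wJ)$. There is no boundary term, since the density times $J$ stays bounded as $l_1\downarrow l_2$, while $w\to0$. Therefore
$$EwJ^2\le E\frac{w}{\sigma^2y^2}+2Ew|\partial_1J|\le\frac{Cp^{\delta'}}{\sigma^2}.$$
Since $E|J|^t\le(EwJ^2)^{t/2}\,(E\max(1,1/y))^{1-t/2}$, (6.11) follows.

*The likelihood ratio of $\lambda$.* Put $\xi_\omega(l)=l_1E_x[x_1^2b(R)\ell(R)]$. For smooth compactly supported $\psi$, (6.5) and integration by parts in $l_1$ give
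$$\frac d{d\omega}E_\omega\psi(\lambda)=E_0[\psi'(\lambda)\xi_\omega]=-E_0\big[\psi(\lambda)(\xi_\omega J+\partial_1\xi_\omega)\big].$$

To bound $\xi_\omega$, apply (6.7) with $j$ independent copies of $(u,v)$, and then Hölder's inequality over the pairs of copies. This gives $E_0L^j\le E\exp\{\binom j2\omega u_1v_1\}$, which is bounded for each fixed $j$ because $\theta\to0$. With $Y_i=E_\omega(x_1^{2i}\mid l)$, (6.9) then gives
$$E_0(LY_i)^j\le(E_0L^{2j-1})^{1/2}(E_\omega x_1^{4ij})^{1/2}\le Cp^{-ij}.$$
By (6.4),
$$0\le\xi_\omega\le \frac{l_1LY_1}{q},\qquad 0\le\partial_1\xi_\omega\le \frac{LY_1}{q}+\frac{l_1\omega LY_2}{q^2}.$$
Hence $\|\xi_\omega\|_j\le C_j/p$ and $\|\partial_1\xi_\omega\|_j\le C_j/(p\sigma)$ for every $j$.

Let $L^*$ be the likelihood ratio of $\lambda$ alone. Integrate the identity for $\psi$ from 0 to $\omega$, and use (6.11), Hölder's inequality and duality. For every $1<t<2$,
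$$\|L^*-1\|_t\le \frac{C\omega p^{\delta'}}{p\sigma}\le C\theta p^{-1/3+\delta'}.$$
Since $(\sqrt{L^*}-1)^2\le|L^*-1|^t$, the squared Hellinger distance between the two product distributions is at most
$$C\sum_k\big(\theta_kp^{-1/3+\delta'}\big)^t\le CK^{1-t/2}p^{(2\delta'-\delta)t/2}.$$
This tends to zero if $\delta'=\delta/4$ and $t$ is close enough to 2. The proof of Theorem 2.2 is complete.

### 6.3. Proof of Lemma 1

Let $\lambda_k^0=\|G_k\|^2$, and let $u_k$ and $v_k$ be the leading singular vectors of $G_k$. They may be taken to be uniform and independent of each other and of $\lambda_k^0$. Then
$$\lambda_k\ge\|(M_k+G_k)^Tu_k\|^2=\lambda_k^0+2\sqrt{\lambda_k^0}\,u_k^TM_kv_k+\|M_k^Tu_k\|^2.\tag{6.12}$$
The middle term has mean zero and variance $4\mu\|M_k\|_F^2/(pq)\le C\|M_k\|_F^2/p$. Since $\sqrt K\sigma\to\infty$, these terms contribute $o_P(\sqrt V)$ to $S$.

*Part (i).* The last terms in (6.12) contribute $VY$, where $Y$ is a convex combination of variables distributed as $p$ times a squared coordinate of a uniform unit vector. By Jensen's inequality $EY^{-1/4}\le C$, so $1/Y=O_P(1)$. This proves (i) along any subsequence on which $V\to\infty$.

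Along a subsequence on which $V$ is bounded, (2.3) and (6.3) force $\Omega/(K\sqrt{pq})\to\infty$, where $\Omega=\sum_k\|M_k\|^2$. Projecting each $M_k+G_k$ on the leading left singular vector of $M_k$ shows that $\sum_k\lambda_k$ is at least a $\chi^2_{Kq}$ variable with noncentrality $\Omega$. Since $\mu\le q+C\sqrt{pq}$, we get $\sum_k(\lambda_k-\mu)\ge(1-o_P(1))\Omega$. So $S\to\infty$ in this case too.

*Part (ii).* It suffices to prove that
$$E\|M+G\|^2-\mu\le C\|M\|_F^2/p\qquad\text{if }p=q\text{ and }\|M\|\le\sqrt p/16.$$
Indeed, by (6.12), the variables $\lambda_k-\lambda_k^0-2\sqrt{\lambda_k^0}\,u_k^TM_kv_k$ are nonnegative, and this bound shows that they contribute $O_P(V)$ to $S$.

Now let $u$, $v$ and $t$ be the leading singular vectors and singular value of $A=M+G$. Let $E'$ denote expectation given all the singular values of $A$. Under $E'$, the singular vectors have Haar distribution tilted by $\exp\{\operatorname{tr}(AM^T)\}$. Hence, for a skew-symmetric matrix $\Gamma$,
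$$E'\,\frac d{d\eta}F(e^{\eta\Gamma}A)\Big|_{\eta=0}=-E'\big[F(A)\operatorname{tr}(\Gamma AM^T)\big].$$
Take $\Gamma=e_je_i^T-e_ie_j^T$, with $F=(Mv)_iu_j$ or $F=(MM^Tu)_iu_j$, and sum over $i$ and $j$. This gives
$$(p-1)E'\,u^TMv=E'\big[t\|Mv\|^2-v^TM^TAM^Tu\big],$$
$$p\,E'\|M^Tu\|^2=\|M\|_F^2+E'\big[t\,v^TM^TMM^Tu-u^TMM^TAM^Tu\big].$$

Let $Q=E'(\|M^Tu\|^2+\|Mv\|^2)$. The second identity and its analogue for $A^T$ give
$$pQ\le2\|M\|_F^2+2t\|M\|Q.$$
Thus $Q\le4\|M\|_F^2/p$ when $t\le4\sqrt p$. The complementary event has probability at most $e^{-cp}$, and $Q\le2\|M\|_F^2$ always.

The first identity gives $(p-1)|E'u^TMv|\le2tQ$, so $E[t\,u^TMv]\le C\|M\|_F^2/p$. Applying this to $\eta M$, $0<\eta\le1$, we obtain
$$\frac d{d\eta}E\|\eta M+G\|^2\le C\eta\|M\|_F^2/p.$$
Integration over $\eta$ completes the proof of Lemma 1.

### 6.4. Proof of Lemma 2

Write $U\prec a$ if, for all $\delta,\kappa'>0$, $P(|U|>N^\delta a)\le N^{-\kappa'}$ for large $N$. The matrix Bernstein inequality [20] is used in the following form. If $\Xi_l$ are independent centered $p\times q$ matrices with $\|\Xi_l\|\le a$, and both $\sum E\Xi_l\Xi_l^T$ and $\sum E\Xi_l^T\Xi_l$ have norm at most $v$, then $\|\sum\Xi_l\|\prec\sqrt v+a$.

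For a $p\times q$ matrix $A$, write $\tilde A=(A_{ij}/\sqrt{\pi_{i\cdot}\pi_{\cdot j}})$. Let $A^\circ$ be the compression of $A$ to the orthogonal complements of the vectors $(\sqrt{\pi_{i\cdot}})$ and $(\sqrt{\pi_{\cdot j}})$, written in orthonormal bases. Take $M=\sqrt{c_*N}B^\circ$. Let $F$ be the weighted table, and let $\mathcal E=\tilde F/N-\tilde\pi$.

*Linearization.* Each observation contributes to $\tilde F$ a matrix with norm at most $C\sqrt{pq}$ and second moments of norm at most $Cq$. Thus $\|\mathcal E\|\prec\sqrt{q/N}$. The relative deviations of the row and column sums of $F$ from their means satisfy the same bound. Let $\zeta\prec\sqrt{q/N}$ be the largest of these quantities.

In maximizing the sample correlation, we may restrict attention to scores $x_i/\sqrt{\pi_{i\cdot}}$ and $y_j/\sqrt{\pi_{\cdot j}}$, where $x$ and $y$ are unit vectors in the two complements. For small $\zeta$, their sample means are $O(\zeta)$, their sample variances are $1+O(\zeta)$, and their sample covariance is $(1+O(\zeta))\,x^T(B+\mathcal E)y+O(\zeta^2)$. Therefore
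$$\sqrt\Lambda-\big\|M+\sqrt{c_*N}\,\mathcal E^\circ\big\|\prec\sqrt{q/N}\,(\sqrt q+\|M\|).$$

*Poisson sample size.* Extend the i.i.d. sequence, and let $F'$ be the table of its first $N'$ terms, where $N'$ is an independent Poisson$(N)$ variable. Then $|N-N'|\prec\sqrt N$. Given $N'$, the matrix $(\tilde F-\tilde F')^\circ$ has mean $(N-N')B^\circ$. By the matrix Bernstein inequality,
$$N^{-1/2}\|(\tilde F-\tilde F')^\circ\|\prec\|B\|+\sqrt q\,N^{-1/4}+\sqrt{pq/N}.$$

*Gaussian coupling.* The $F'_{ij}$ are independent. Each is distributed as a fixed compound Poisson process, with bounded jumps, at time $N\pi_{ij}$.

By the theorem of Komlós, Major and Tusnády [13], a sum of at most $N$ i.i.d. variables with a fixed distribution having exponential moments can be coupled with a normal variable of the same mean and variance, with an error whose $L^r$ norm is $O(\ln N)$ for every $r$. Apply this in each cell to the unit time increments; the remaining fraction of a unit adds $O(1)$. We obtain
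$$F'_{ij}=N\pi_{ij}+\sqrt{N\pi_{ij}/c_*}\;G'_{ij}+\xi_{ij},$$
where the pairs $(G'_{ij},\xi_{ij})$ are independent, $G'_{ij}$ is $N(0,1)$, $E\xi_{ij}=0$ and $\|\xi_{ij}\|_r\le C_r\ln N$.

Truncation and the matrix Bernstein inequality give $\|\xi\|\prec\sqrt q$, so $N^{-1/2}\|\tilde\xi\|\prec\sqrt q\sqrt{pq/N}$. Also,
$$\Big\|\Big(\big(\sqrt{\pi_{ij}/(\pi_{i\cdot}\pi_{\cdot j})}-1\big)G'_{ij}\Big)\Big\|_F\prec\sqrt{pq}\,\|B\|_F.$$

With $G=(G')^\circ$, the three steps give
$$\sqrt\Lambda-\|M+G\|\prec\tau(\sqrt q+\|M\|_F),$$
and hence $\Lambda-\|M+G\|^2\prec\tau(q+\|M\|_F^2)$. Both $\Lambda$ and $\|M+G\|^2$ have $L^4$ norm at most $CN$, so the $L^2$ bound follows. The proof of Lemma 2 is complete.

### 6.5. Proof of Lemma 3

Let $\alpha^*$ and $\beta^*$ be independent uniformly random rearrangements of $\alpha$ and $\beta$. For complex $\varepsilon$ with $|\varepsilon|\le1/4$, put
$$L_\varepsilon=E_{\alpha^*,\beta^*}\prod_{l=1}^N\big(1+\varepsilon\alpha^*_{I_l}\beta^*_{J_l}\big).$$
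Since $\Lambda$ is invariant under permutations of rows and of columns, $E_\varepsilon\psi(\Lambda)=E_0[\psi(\Lambda)L_\varepsilon]$ for real $\varepsilon$.

Let $U=\alpha^T\alpha^*/p$ and $U'=\beta^T\beta^*/q$. These variables are centered, and a transposition changes them by at most $8/p$ and $8/q$, respectively. By the Azuma–Hoeffding inequality for permutations, (6.1) applies with $v=C/p$ and $v'=C/q$. So, for $c_1$ small and $|\vartheta|\le2c_1$,
$$E_0|L_\varepsilon|^2=E(1+|\varepsilon|^2UU')^N\le Ee^{N|\varepsilon|^2UU'}\le1+C|\vartheta|^2.$$
This proves (i).

For (ii), a uniform error bound is turned into a bound on a derivative by Markov's inequality for polynomials. This device is used for a different purpose in [7].

Since $-\alpha$ is a rearrangement of $\alpha$, $E_0[\Lambda L_\varepsilon]$ is an even polynomial in $\varepsilon$, and hence a polynomial in $\vartheta$. The matrix $M$ in Lemma 2 has rank at most one, and $\omega=\|M\|^2=c'\vartheta\sqrt{pq}$, where $c'\le4$ does not depend on $\vartheta$. By (6.7), $E_\omega\lambda=E_0[\lambda L]$ extends to an entire function of $\omega$. The computation in (6.8) holds for complex $\omega$, with $|L|$ and $|\theta|$ in place of $L$ and $\theta$.

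Thus, after decreasing $c_1$,
$$\Psi(\vartheta)=E_0[\Lambda L_\varepsilon]-E_\omega\lambda$$
is analytic and bounded by $CN$ on $|\vartheta|\le2c_1$. By Lemma 2, $|\Psi|\le CN^{\delta/2}\tau q$ on $[0,c_1]$.

Truncate the Taylor series of $\Psi$ at degree $j=\lceil C\ln N\rceil$. By Cauchy's estimates, the remainder and its derivative are at most $1/N$ on $[0,c_1]$. Markov's inequality bounds the derivative of a polynomial of degree $j$ on $[0,c_1]$ by $2j^2/c_1$ times its supremum there. Hence $|\Psi'|\le CN^\delta\tau q$ on $[0,c_1]$.

Finally,
$$E_\varepsilon\Lambda-E_0\Lambda=(E_\omega\lambda-\mu)+\Psi(\vartheta)-\Psi(0),$$
and the first term is $O(\vartheta\sqrt{q/p})$ by (2.1). The proof of Lemma 3 is complete.

### 6.6. Proofs of Theorem 3.2 and Fact 2

Let $d_1=\min(d_x,d_y)$ and $d_2=\max(d_x,d_y)$. Condition (S) implies $2s+D\ge\frac{35}6+3(d_+-3)$, and it is used in the following form.

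**(S′)** If $a_1,a_2,a_3\in[0,3]$ and $a_1+a_2+a_3\le\frac{17}3$, then $a_1d_1+a_2d_2+a_3d\le2s+D-\frac16$.

*Discretization.* Let $m$ be a multiple of $\lceil s\rceil$. Divide every coordinate axis into $m$ equal intervals, and use the uniform kernel with the resulting $K=m^d$ cubes as windows. After transposing the tables if necessary, $p=m^{d_1}$ and $q=m^{d_2}$.

Let $\pi^k$ be the table of conditional probabilities given that $Z$ is in the $k$th window $W_k$, and let $B_k$ be its matrix $B$. We claim that, on $\mathcal Q$:

(a) $E\rho_1^2(X,Y|Z)\le C\big(K^{-1}\sum_k\|B_k\|^2+m^{-2s}\big)$.

(b) Under conditional independence, $\|B_k\|_F\le Cm^{-2}$ if $s=2$, and $B_k=0$ if $s>2$.

To see this, let $g=f-f_{XZ}f_{YZ}/f_Z$, which has bounded Hölder norm of order $s$. Let $\bar g_{ijk}$ be its cell averages. Then
$$\pi^k_{ij}-\pi^k_{i\cdot}\pi^k_{\cdot j}=\frac{\bar g_{ijk}}{pqK\,P(Z\in W_k)}+\operatorname{Cov}\big(P(I=i|Z),P(J=j|Z)\,\big|\,Z\in W_k\big).$$
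The covariance is $O(m^{-2}/(pq))$, and it is zero when $X$ is independent of $Z$. This gives (b). It also shows that the integral operator $\bar g_k$ with step kernel $(\bar g_{ijk})_{i,j}$ has norm at most $C(\|B_k\|+m^{-s})$.

For (a), we use an operator norm version of an argument of Ingster (see [2]). Group the intervals on each axis into blocks of $\lceil s\rceil$. On a block, a polynomial of degree less than $\lceil s\rceil$ is determined by its averages over the intervals. This defines a linear reconstruction map, which is bounded in $L^2$ and in $L^\infty$ uniformly in $m$.

By Taylor's theorem, the tensor product of these maps recovers $g$ from its cell averages with uniform error $O(m^{-s})$. For fixed $z$, the reconstruction is a linear combination, with bounded coefficients, of the operators $\bar g_k$ in the block containing $z$, multiplied on both sides by bounded operators. Since $\rho_1(X,Y|Z=z)\le C\|g(\cdot,\cdot,z)\|$, (a) follows by squaring and integrating.

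*Proof of Theorem 3.2.* Let $m_0=n^{1/(2s+D)}$, so that $n\varepsilon_n^2/m_0^D\to\infty$. Choose $m\le m_0\ln n$ with $m/m_0\to\infty$ so slowly that $n\varepsilon_n^2/m^D\to\infty$.

Take any sequence of distributions in $\mathcal Q$, and condition on the numbers $N_k$ of observations in the windows. With probability tending to one, all $N_k$ are of order $n/K$. The tables are conditionally independent.

With $\tau$ evaluated at $N=n/K$,
$$\frac{\tau q\sqrt K}{\sigma}\asymp\Big(\frac{p^{4/3}q^2K^2}n\Big)^{1/2}+\Big(\frac{p^{2/3}q^2K^3}n\Big)^{1/4},\qquad \tau p\le\Big(\frac{p^3qK}n\Big)^{1/2}+\Big(\frac{p^3qK}n\Big)^{1/4}.$$
Both are $O(n^{-c})$ by (S′), since $m\le m_0\ln n$. Applying Lemma 2 in each window therefore gives
$$\frac{T-K\mu}{\sqrt K\sigma}=S+O_P\big(n^{-c}(1+V)\big).\tag{6.13}$$

Suppose that conditional independence holds. If $s>2$, all $M_k$ vanish. If $s=2$, the variables are scalar by (S), so $p=q=K=m$. Then (b) gives
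$$V\le Cnm^{-35/6}\to0,\qquad \|M_k\|^2\le Cnm^{-5}=o(p).$$
In both cases $S$ is asymptotically $N(0,1)$, by Theorem 2.1 or Lemma 1(ii). This proves (i).

If $E\rho_1^2\ge\varepsilon_n^2$, then (a) gives $\sum_k\|M_k\|^2\ge cn\varepsilon_n^2$, because $m^{-2s}=o(\varepsilon_n^2)$. Since $m^D=\sqrt{pqK}\min(p^{1/3},K^{1/2})$, condition (2.3) holds. Part (ii) follows from Lemma 1(i) and (6.13).

*Proof of Fact 2.* Take $m\asymp n^{1/(2s+d_+/2)}$ and $N=\lfloor cn/K\rfloor$, with $c$ so small that every window has at least $4N$ observations with probability tending to one.

A pair of observations in window $k$ gives the matrix $\frac12\sqrt{pq}\,(e_I-e_{I'})(e_J-e_{J'})^T$. Its mean $\Sigma_k$ satisfies $\|\Sigma_k\|_F\asymp\|B_k\|_F$. Its covariance operator has norm at most $C$, because all cell probabilities are $O(1/(pq))$.

Form two independent averages of $N$ such matrices in each window, and let $U$ be the sum over $k$ of their inner products. Then $EU=\sum_k\|\Sigma_k\|_F^2$ and
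$$\operatorname{Var}U\le C\Big(\frac{EU}N+\frac{Kpq}{N^2}\Big)\le C\big(Km^{-2s}EU+K^2m^{-4s}\big).$$
By (a) and (b), $EU\le CKm^{-2s}$ under the null hypothesis and $EU\ge cK\varepsilon_n^2$ under the alternative. By Chebyshev's inequality, the test that rejects when $U>K\varepsilon_nm^{-s}$ has the required property.

### 6.7. Proof of Theorem 3.1

Write $\varepsilon=\varepsilon_n$ and $m=\lceil n^{1/(2s+D)}\rceil$. Then $\varepsilon m^s\to0$ and $n\varepsilon^2=o(m^D)$. The density of $P_n$ will be
$$1+\varepsilon g_1(x)g_2(y)g_3(z),\qquad \int g_1=\int g_2=0,\quad \int g_i^2=1,$$
where the $g_i$'s are smooth and their product has Hölder norm $O(m^s)$. Then $P_n\in\mathcal P$ for large $n$, and $(X,Z)$ and $(Y,Z)$ are uniform. Also $\rho_1(X,Y|Z=z)=\varepsilon|g_3(z)|$, so $E\rho_1^2=\varepsilon^2$.

Unless stated otherwise, take
$$g_1=\sqrt2\cos\pi x_1,\qquad g_2=\sqrt2\cos\pi y_1,\qquad g_3=1.$$
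By passing to subsequences, we may assume that one of the cases below holds for all $n$.

*Case 1: a coarse partition.* Suppose that the partition for $X$ has $m'\le m$ intervals on each axis. Take $g_1=\sqrt2\cos2\pi m'x_1$. Its integral over every cell is zero, so $T$ has the same distribution under $P_n$ and $P_0$. The same construction applies to $Y$.

*Case 2: $K\le m^d$.* If $Kh^d\ge2^{-d-2}$, then $h\ge c/m$. Let $g_3$ be a normalized sum of smooth bumps, one in each window, each odd about the center of its window. Since $k_0$ is even, the joint distribution of $X$, $Y$, the window and the weight is the same under $P_n$ and $P_0$.

If $Kh^d<2^{-d-2}$, divide $[0,1]^d$ into cubes of side $1/(16m)$. The fraction of these cubes that meet a window is at most
$$K\big(h+1/(8m)\big)^d\le2^dKh^d+4^{-d}\le\tfrac12.$$
Let $g_3$ be a normalized sum of smooth bumps, one in each remaining cube. Again the distribution of $T$ is unchanged.

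In the remaining cases, after transposing the tables if necessary,
$$m^{d_1}\le p\le q,\qquad q\ge m^{d_2},\qquad K\ge m^d.\tag{6.14}$$
Here $g_3=1$, so $Z$ is uniform and independent of $(X,Y)$ under both distributions. Given the window counts $N_k$, the tables are independent. They are of the form in Lemma 3, with $\alpha$ and $\beta$ the cell averages of $g_1$ and $g_2$. Put
$$N=nh^d\le n/K,\qquad \vartheta_k=\frac{N_k\varepsilon^2}{\sqrt{pq}},\qquad \Theta=\frac{\sqrt K\,N\varepsilon^2}{\sqrt{pq}}\le\frac{n\varepsilon^2}{\sqrt{pqK}}.$$

*Case 3: (6.14) holds and $\Theta\to0$.* We have
$$E\sum_k\vartheta_k^2\le\Theta^2+n\varepsilon^4\le\Theta^2+Cm^{2D}/n,$$
which tends to zero by (S′). By Lemma 3(i), the conditional $\chi^2$ divergence between the two distributions of $(\Lambda_1,\dots,\Lambda_K)$ tends to zero in probability. Hence the total variation distance tends to zero.

*Case 4: (6.14) holds and $\Theta\ge c$.* Then $pqK\le Cm^{2D}$, so $q\le p^\kappa$ for some constant $\kappa$. The two bounds contained in the definition of $D$, namely $D\le d_+/2+d/2$ and $D\le d_+/2+d_1/3$, give
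$$\frac{N\varepsilon^2}{\sqrt{pq}}\to0,\qquad \Theta p^{-1/3}\to0.\tag{6.15}$$

Let $\eta=\tau\sqrt q\,p^{1/6}\asymp\tau q/\sigma$. Since $N\le n/K$,
$$\Theta\eta\le\Big(\frac{p^{1/3}q\,(n\varepsilon^2)^2}{n}\Big)^{1/2}+\Big(\frac{(n\varepsilon^2)^4}{p^{4/3}Kn}\Big)^{1/4}.$$
By (6.14) and the bound $pqK\le Cm^{2D}$, each of the two fractions is at most $Cm^{4D-d-2d_1/3}/n$. Moreover,
$$4D-d-\tfrac23d_1\le\tfrac83d_1+2d_2+d.$$
So (S′) gives
$$\Theta\eta=O(n^{-c}),\qquad\text{and hence}\qquad\eta=O(n^{-c}).\tag{6.16}$$

In particular, $N\ge n^c$ and $pq\le N^{1-c}$ for some $c>0$. With probability tending to one, all $N_k$ lie in $[N/2,2N]$. Condition on such counts.

By Lemma 2, (6.10), (6.15) and (6.16), under either distribution each $\Lambda_k$ can be coupled with a null largest eigenvalue, with $L^2$ error $o(\sigma)$ uniformly in $k$. These couplings are independent over $k$. Therefore $(T-ET)/(\sqrt K\sigma)$ is asymptotically $N(0,1)$ under both $P_n$ and $P_0$.

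By Lemma 3(ii), (6.15) and (6.16), with $\delta$ small,
$$\frac{|E_{P_n}T-E_{P_0}T|}{\sqrt K\sigma}\le C\,\Theta\,\big(p^{-1/3}+n^\delta\eta\big)\to0.$$
So the two conditional distribution functions of $T$ are uniformly close, uniformly over such counts. Averaging over the counts completes the proof of Theorem 3.1.
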